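# Universal Contextual Learning under Bandit and Partial Feedback: An Exact Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which context processes allow a learner to compete with every measurable policy when feedback is partial and outcomes are adversarial. For contextual bandits with oblivious rewards, this question was left open by Blanchard, Hanneke and Jaillet. We answer it for every finite partial-monitoring game, against both oblivious and adaptive adversaries. Apart from trivial and hopeless games, there are two cases. If each useful action reveals how it compares with its neighbors, the learnable processes are those of full-information learning. In all remaining games, including bandits, learnability depends on the *timing* of repeated contexts when the adversary is oblivious, and on their *number* when it is adaptive. The three resulting classes are distinct.

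## I. Introduction

In this paper we look for the weakest assumption on a stream of contexts under which learning from partial feedback is possible. In each round a learner sees a context, takes an action, and receives a signal that reveals part of the outcome. It is *universally consistent* if its average regret against every measurable policy is asymptotically nonpositive, whatever the adversary does.

A learner can generalize across contexts, or it can learn separately on a context that keeps returning. With full information it can do both at no cost. With bandit feedback the second option requires exploration, and a context may disappear before the cost is recovered. Blanchard, Hanneke and Jaillet [5] discovered this conflict. For oblivious rewards they gave necessary conditions and a sufficient condition, and they left the exact characterization open.

We obtain this characterization as one case of a classification of all finite feedback structures (Theorem 1). The main difficulty is necessity. A learner that profits from exploration can spend the profit on more exploration, and an oblivious adversary cannot see this happening. We handle this in two steps.

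1. A finite *training program* brings any consistent learner to a state in which, with high probability, no admissible continuation makes it explore much. The lengths of these programs supply the rate in the characterization.
2. A sparse activation rule catches the unpredictable stretches of time in which exploration was needed. It is sparse enough that the learner's profits cannot compound.

The following examples illustrate the classification.

*Example 1:* A recommender sees a user's reaction only to the item it offers. Some user streams are learnable if reactions ignore past offers, but not if they can depend on them (Section VII).

*Example 2:* A retailer stocks $a\in\{0,\dots,m\}$ units, faces demand $y\in\{0,\dots,m\}$, and pays linear costs for surplus and shortage. Suppose it sees its sales $\min(a,y)$ and whether any customer was turned away. Then it can learn on every context stream that is learnable with full information. If it sees only its sales, it can learn on exactly the same streams as a bandit learner.

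Section II reviews earlier work, and Section III gives the model and the main theorem. Sections IV and V present the algorithms. Section VI proves necessity. Section VII treats bandits and separates the classes, and Section VIII concludes.

## II. Related Work

Universal learning under general stochastic processes was introduced in [1]. The processes learnable with full information were characterized in [2] for noiseless labels and in [3] for adversarial labels. The same class is learnable for contextual bandits with stationary rewards and finitely many actions [4].

The closest work is [5], on bandits with adversarial rewards. It places the class learnable under oblivious rewards between two classes, called $\mathcal C_5$ and $\mathcal C_6$ there. It also states that $\mathcal C_5$ is exact for adaptive ("online") rewards, a statement we revisit in Remark 1. We take the following ideas from [5]:

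- cutting time into periods, and admitting repeated contexts at a slowly growing rate;
- generalizing on early appearances of a context and learning separately on later ones;
- assigning contexts to strategies at random within a period;
- building hard instances from one safe and one uncertain action.

Our proofs do not rely on the theorems of [5]. Table I compares the results.

Without contexts, learnable finite games were identified in [6], and their minimax rates were classified in [7], [8]. Side information with a restricted model is studied in [9]. The characterization in [10] concerns classes of reward functions, not context processes. Our dividing line differs from the minimax one. Bandits and full information share the minimax rate $\sqrt T$, but fall on opposite sides here.

Our training lemma is a probabilistic form of the locking-sequence argument of inductive inference [11]. Section V combines wide-range regret minimization [12] with comparisons between neighboring actions [13]. Both algorithmic sections use online gradient descent [14]. Learning separately on each element of a partition, with exploration confined to its own rounds, is a familiar design in contextual bandits; see, e.g., [16].

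| | [2], [3] | [4] | [5] | This work |
|---|---|---|---|---|
| Feedback | full | bandit | bandit | bandit, or any finite game |
| Adversarial outcomes | yes, in [3] | no | yes | yes |
| Oblivious adversary | exact | N/A | open | exact |
| Adaptive adversary | exact | N/A | see Remark 1 | exact |

*Table I: Characterizations of learnable context processes.*

## III. Problem Formulation

Contexts lie in a separable metrizable space $\mathcal X$ with its Borel sets. They form an arbitrary process $\mathbb X=(X_t)_{t\ge1}$ that is not affected by the play. A *game* consists of finite sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes, loss vectors $\ell_a\in[0,1]^{\mathcal Y}$, and a feedback function $\Phi$ on $\mathcal A\times\mathcal Y$. Let $\Delta$ be the set of distributions on $\mathcal Y$.

In round $t$:

1. The learner sees $X_t$ and picks $a_t$, possibly at random.
2. An outcome $y_t$ is drawn from a distribution $Q_t\in\Delta$, using fresh randomness.
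3. The learner sees $\Phi(a_t,y_t)$.

The adversary is *oblivious* if $Q_t$ is a measurable function of $X_1,\dots,X_t$. It is *adaptive* if $Q_t$ may also depend on earlier actions and outcomes.

### A. Regret and Learnability

The regret against a measurable policy $\pi:\mathcal X\to\mathcal A$ is
$$R_\pi(T)=\sum_{t\le T}\langle \ell_{a_t}-\ell_{\pi(X_t)},Q_t\rangle. \tag{1}$$
A martingale with bounded increments is $o(T)$ almost surely (a.s.). Hence using realized losses in (1) would change nothing below.

A learner is *universally consistent* on $\mathbb X$ if $\limsup_T R_\pi(T)/T\le0$ a.s. for every $\pi$ and every adversary of the given type. The learner may depend on the law of $\mathbb X$. Let $\mathcal C_{\rm obl}$ and $\mathcal C_{\rm ada}$ be the classes of processes that admit such a learner. Clearly $\mathcal C_{\rm ada}\subseteq\mathcal C_{\rm obl}$.

### B. Types of Games

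Let $O_a\subseteq\Delta$ be the polytope on which action $a$ minimizes the expected loss. Interiors are taken in the affine hull of $\Delta$. Write $[a]=\{c:\ell_c=\ell_a\}$. Let $\mathcal P$ contain one action from each class $[a]$ for which $O_a$ has nonempty interior. Distinct $a,b\in\mathcal P$ are *neighbors* if $O_a\cap O_b$ has dimension $|\mathcal Y|-2$.

Let $\mathcal V_a\subseteq\mathbb R^{\mathcal Y}$ be the span of all vectors $y\mapsto f(\Phi(c,y))$ with $c\in[a]$ and $f$ real valued. Define $\mathcal V$ in the same way, with $c$ ranging over $\mathcal A$.

**Definition 1.** A game is *trivial* if $|\mathcal P|=1$. A nontrivial game is

- *globally observable* if $\ell_a-\ell_b\in\mathcal V$ for all neighbors $a,b$, and *hopeless* otherwise;
- *self-observable* if $\ell_a-\ell_b\in\mathcal V_a$ for every ordered pair of neighbors $(a,b)$.

Self-observable games are globally observable. We use the following facts, proved in the Appendix.

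- **(G1)** The sets $O_a$, $a\in\mathcal P$, cover $\Delta$. In the interior of $O_a$, only actions in $[a]$ are optimal.
- **(G2)** The neighbor graph on $\mathcal P$ is connected.
- **(G3)** Let $a,b$ be neighbors and let $q_*$ be in the relative interior of $O_a\cap O_b$. If $\sum_yv(y)=0$ and $\langle\ell_a-\ell_b,v\rangle>0$, then $q_*-\epsilon v\in\operatorname{int}O_a$ and $q_*+\epsilon v\in\operatorname{int}O_b$ for all small $\epsilon>0$.
- **(G4)** For $a\in\mathcal P$ and $c\in\mathcal A$ there are $\alpha_{abc}\ge0$ with $\ell_a-\ell_c\le\sum_b\alpha_{abc}(\ell_a-\ell_b)$ coordinatewise. The sum is over the neighbors $b$ of $a$.
- **(G5)** For $c\in\mathcal A$ there is a distribution $m_c$ on $\mathcal P$ with $\sum_am_c(a)\ell_a\le\ell_c$ coordinatewise.

### C. Types of Context Processes

For a set of rounds $\mathcal S$ determined by $\mathbb X$, let
$$\mu_{\mathcal S}(A)=\limsup_{T\to\infty}\frac1T\,\big|\{t\le T:t\in\mathcal S,\ X_t\in A\}\big|.$$
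Call $\mathcal S$ *tame* if $\mathrm E\,\mu_{\mathcal S}(A_k)\to0$ whenever measurable sets $A_k$ decrease to $\emptyset$.

*Epoch* $u$ is $I_u=[2^u,2^{u+1})$. At scale $p$ it is cut into $2^{\min(p,u)}$ *periods* of equal length. Define

- $\mathcal T^p$ as the set of rounds whose context has not appeared earlier in the same scale-$p$ period;
- $\mathcal N^p$ as the set of rounds $t$ whose context appears at most $p$ times among $X_1,\dots,X_t$.

Both sets grow with $p$. A *rate* is a nondecreasing unbounded function $\rho:\mathbb N_0\to\mathbb N_0$. Put
$$\mathcal T^\rho=\bigcup_u(\mathcal T^{\rho(u)}\cap I_u),\qquad \mathcal N^\rho=\bigcup_u(\mathcal N^{\rho(u)}\cap I_u).$$

**Definition 2.** A process belongs to

- $\mathcal C_{\rm first}$ if $\mathcal N^1$ is tame;
- $\mathcal C_{\rm per}$ if $\mathcal T^\rho$ is tame for some rate $\rho$;
- $\mathcal C_{\rm cnt}$ if $\mathcal N^\rho$ is tame for some rate $\rho$.

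By [4], $\mathcal C_{\rm first}$ is the class learnable with full information, called $\mathcal C_2$ there.

**Theorem 1.** *For every finite game and every separable metrizable $\mathcal X$, the learnable processes are as follows.*

| Game | $\mathcal C_{\rm obl}$ | $\mathcal C_{\rm ada}$ |
|---|---|---|
| trivial | all | all |
| self-observable | $\mathcal C_{\rm first}$ | $\mathcal C_{\rm first}$ |
| globally observable, not self-observable | $\mathcal C_{\rm per}$ | $\mathcal C_{\rm cnt}$ |
| hopeless | none | none |

In a trivial game one action is always optimal, by (G1). The other rows follow from Theorems 2–6.

Tameness enters the upper bounds through an approximation argument from [1]. Fix increasing finite algebras $\mathcal G_u$, $u\ge1$, where $\mathcal G_u$ has at most $u$ atoms and $\mathcal G=\bigcup_u\mathcal G_u$ generates the Borel sets. Let $\Pi$ be the countable set of policies whose level sets lie in $\mathcal G$.

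**Lemma 1.** *Let $\mathcal S$ be tame. For every measurable set $A$ and policy $\pi$, almost surely*
$$\inf_{A'\in\mathcal G}\mu_{\mathcal S}(A\triangle A')=0,\qquad \inf_{\pi'\in\Pi}\mu_{\mathcal S}(\pi\ne\pi')=0.$$

*Proof:* The set function $\mathrm E\,\mu_{\mathcal S}$ is monotone and subadditive. If $A_k\to A$ monotonically, then $A_k\triangle A\downarrow\emptyset$. So the sets $A$ with $\inf_{A'\in\mathcal G}\mathrm E\,\mu_{\mathcal S}(A\triangle A')=0$ form a monotone class containing $\mathcal G$, and therefore include all Borel sets. This gives the first claim. For the second, approximate each level set of $\pi$. ∎

## IV. Two Algorithms for Globally Observable Games

Fix $a_0\in\mathcal P$ and write $\lambda_t(c)=\langle\ell_c-\ell_{a_0},Q_t\rangle$. By (G2), $\ell_c-\ell_{a_0}\in\mathcal V$ for all $c\in\mathcal P$. Hence there is an $\mathbb R^{\mathcal P}$-valued function $F$, with $\|F\|_2\le H$ for some constant $H$, such that
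$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}F(a,\Phi(a,y))=\big(\ell_c(y)-\ell_{a_0}(y)\big)_{c\in\mathcal P}. \tag{2}$$

The subroutine $\mathrm{BASE}(z_1,\epsilon)$ keeps a distribution $z_t$ on $\mathcal P$, initially $z_1$. In each round given to it, it draws $\chi_t\sim\mathrm{Bernoulli}(\epsilon)$. If $\chi_t=1$ it plays a uniform action from $\mathcal A$, and otherwise it samples from $z_t$. It then sets
$$\hat F_t=\chi_tF(a_t,\Phi(a_t,y_t))/\epsilon$$
and moves to the Euclidean projection of $z_t-\epsilon^2\hat F_t$ on the simplex. Its *score* is the observable number $\sigma_t=\langle z_t,\hat F_t\rangle+\epsilon$.

Both algorithms take a rate $\rho$ as input. Lowering a rate preserves tameness, so we assume $1\le\rho(u)\le\log_2u$ for large $u$. We play arbitrarily in the finitely many other epochs. Within epoch $u$ we write $\rho$ for $\rho(u)$.

Rounds in $\mathcal N^\rho$ are *early* and the others are *late*. In each epoch, both algorithms give the late rounds of each context to a new copy of $\mathrm{BASE}(\text{uniform},\rho^{-1/3})$. They differ on early rounds.

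**Atom-then-Context Learning (ACL).** In epoch $u$, give the early rounds in each atom of $\mathcal G_u$ to a new copy of $\mathrm{BASE}(\text{uniform},\rho^{-1/3})$.

**Periodic Random Assignment (PRA).** Enumerate $\Pi\times\{1,\frac12,\frac13,\dots\}$ as $(\pi_k,\epsilon_k)_{k\ge1}$, with $\epsilon_k\ge1/k$. Epoch $u$ has $2^\rho$ periods of length $L=2^{u-\rho}$. In each period $D$:

1. Let $w'$ be the distribution on $\{1,\dots,\rho\}$ with $w'_k\propto\exp\big(-2^{-\rho/2}\sum_{D'}\hat S_k(D')/L\big)$, where $D'$ runs over the earlier periods of the epoch. Set $w_k=(1-1/u)w'_k+1/(u\rho)$.
2. When a context $x$ has its first early round in $D$, draw $k\sim w$ independently. Give all its early rounds in $D$ to a new copy of $\mathrm{BASE}(m_{\pi_k(x)},\epsilon_k)$.
3. Let $\hat S_k(D)$ be the total score of the copies that drew $k$, divided by $w_k$.

### A. Analysis of the Regret of ACL

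We condition on $\mathbb X$ throughout, and write $\mathrm E_t$ for expectation given $\mathbb X$ and the past. Let $C=1+H^2/2$.

**Lemma 2.** *For a copy of $\mathrm{BASE}(z_1,\epsilon)$ and an action $c$, put $\beta_t=\langle m_c,\hat F_t\rangle+\epsilon+H^2\chi_t/2$. Then*
$$\mathrm E_t\lambda_t(a_t)\le\mathrm E_t\sigma_t,\qquad \mathrm E_t\beta_t\le\lambda_t(c)+C\epsilon .$$
*Moreover, over every initial segment of the copy's rounds,*
$$\sum\sigma_t\le\sum\beta_t+\epsilon^{-2}\,\mathrm I(z_1\ne m_c).$$

*Proof:* By (2), $\mathrm E_t\hat F_t=(\lambda_t(a))_{a\in\mathcal P}$. Exploration adds at most $\epsilon$ to the expected loss, which gives the first inequality. The second follows from (G5). Since projection is nonexpansive, a round increases $\|z_t-m_c\|^2$ by at most
$$-2\epsilon^2\langle z_t-m_c,\hat F_t\rangle+\epsilon^2H^2\chi_t.$$
Sum over rounds and use $\|z_1-m_c\|^2\le2\,\mathrm I(z_1\neq m_c)$. ∎

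**Lemma 3.** *Fix an adaptive adversary and a policy $\pi$. Almost surely, the regret against $\pi$ on the late rounds of epoch $u$ is at most $o(2^u)$, uniformly over initial segments. If $\pi\in\Pi$, the same holds for the early rounds of ACL.*

*Proof:* At most $2^{u+1}/\rho$ contexts have a late round in epoch $u$. Apply Lemma 2 to each of them with $c=\pi(x)$. The variables in that lemma are $O(u)$. By Azuma's inequality and Borel–Cantelli, their partial sums in epoch $u$ are eventually within $2^{3u/4}$ of the sums of their conditional means. The regret is thus at most
$$(C+2)\rho^{-1/3}2^u+3\cdot2^{3u/4}.$$
The early rounds of ACL use at most $u\le 2^{u+1}/\rho$ copies. A policy in $\Pi$ is constant on the atoms of $\mathcal G_u$ for large $u$, so the same bound applies. ∎

**Theorem 2.** *If $\mathcal N^\rho$ is tame, ACL is universally consistent against adaptive adversaries.*

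*Proof:* Apply Lemma 3 with $\pi$ on late rounds and with $\pi'\in\Pi$ on early rounds. Summing over epochs gives $\limsup_TR_\pi(T)/T\le\mu_{\mathcal N^\rho}(\pi\ne\pi')$ a.s. Now use Lemma 1. ∎

### B. Analysis of the Regret of PRA

**Theorem 3.** *If $\mathcal T^\rho$ is tame, PRA is universally consistent against oblivious adversaries.*

*Proof:* Given $\mathbb X$, all the $Q_t$ are fixed. For a period $D$, let $S_k(D)$ be the expected total score on its early rounds if every context drew index $k$. Then $|S_k(D)|\le2L$. Each context in $D$ has exactly one round in $D\cap\mathcal T^\rho$, so Lemma 2 gives
$$S_k(D)\le\sum_{\text{early }t\in D}\lambda_t(\pi(X_t))+C\epsilon_kL+\epsilon_k^{-2}\big|\{t\in D\cap\mathcal T^\rho:\pi_k(X_t)\ne\pi(X_t)\}\big|. \tag{3}$$

Condition also on the history before $D$. The copies started in step 2 evolve independently. The mean of $\hat S_k(D)$ is $S_k(D)$, and the mean of $\sum_{\text{early }t\in D}\lambda_t(a_t)$ is at most $\sum_kw_kS_k(D)$.

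A copy has at most $\rho$ rounds, and $w_k\ge1/(u\rho)$ and $\epsilon_k\ge1/\rho$. So each copy contributes $O(u^4)$ to these sums. By Hoeffding's inequality and Borel–Cantelli, a.s. for large $u$ all these sums are within $2^{3u/4}$ of their means. Since $L\ge2^u/u$, we then have $|\hat S_k(D)|\le3L$.

Exponential weights with $K$ experts, step $\eta$ and losses in $[-3,3]$ has regret at most $(\log K)/\eta+4.5\eta N$ over at most $N$ steps [15, Theorem 2.2, rescaled]. Hence, for fixed $k$ and large $u$, over any initial run of complete periods of epoch $u$,
$$\sum_D\sum_{\text{early }t\in D}\lambda_t(a_t)\le\sum_DS_k(D)+2^{u-\rho/2}(\log\rho+5)+\frac{4\cdot2^u}{u}+3u\,2^{3u/4}.$$
The last three terms are $o(2^u)$, as is the length of an incomplete period. Together with (3) and Lemma 3, this gives a.s., for every $k$,
$$\limsup_TR_\pi(T)/T\le C\epsilon_k+\epsilon_k^{-2}\mu_{\mathcal T^\rho}(\pi_k\ne\pi).$$
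By Lemma 1, the infimum over $k$ is zero. ∎

## V. An Algorithm for Self-Observable Games

In a self-observable game no exploration rounds are needed. The learner draws $a$ from a distribution $p_t$ on $\mathcal P$ and plays a uniform member of $[a]$. Let $e=(a,b)$ be an ordered pair of neighbors. Since $\ell_a-\ell_b\in\mathcal V_a$, the learner can compute a number $\hat g^e_t$, equal to zero unless $a$ was drawn, such that
$$|\hat g_t^e|\le H',\qquad \mathrm E_t\hat g_t^e=p_t(a)\langle\ell_a-\ell_b,Q_t\rangle, \tag{4}$$
where $H'$ depends only on the game.

**Local Deviation Testing (LDT).** Enumerate $\mathcal G\times\{1,\frac12,\dots\}$ as $(A_k,\epsilon_k)_{k\geq 1}$. For each $k$, $e$ and context $x$, keep a number $h^{k,e}(x)\in[0,1]$, initially $\mathrm I(x\in A_k)$. Let $h^{k,e}_t$ be its value at $X_t$ at the start of round $t$, and put $M_t^{k,e}=\sum_{s\le t}h_s^{k,e}\hat g_s^e$. In round $t$:

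1. Set $W_t(e)=\sum_k2^{-k}h_t^{k,e}(M_{t-1}^{k,e})_+$.
2. Let $p_t$ be the minimum-norm stationary distribution of the continuous-time chain on $\mathcal P$ with jump rates $W_t$.
3. After playing, add $\epsilon_k\hat g_t^e$ to $h^{k,e}(X_t)$ and clip to $[0,1]$.

### A. Analysis of the Regret of LDT

**Lemma 4.** *Almost surely, $\limsup_TM_T^{k,e}/T\le0$ for all $k$ and $e$.*

*Proof:* Let $\Psi_t=\sum_{k,e}2^{-k}(M_t^{k,e})_+^2$. From $(r+d)_+^2\le r_+^2+2r_+d+d^2$ and (4),
$$\mathrm E_t\Psi_t-\Psi_{t-1}\le2\sum_{(a,b)}p_t(a)W_t(a,b)\langle\ell_a-\ell_b,Q_t\rangle+(|\mathcal P|H')^2.$$
The sum vanishes by stationarity, so $\mathrm E\Psi_T=O(T)$. Markov's inequality and Borel–Cantelli give the claim along $T=j^2$. Bounded increments extend it to all $T$. ∎

**Theorem 4.** *In a self-observable game, LDT is universally consistent against adaptive adversaries on every $\mathbb X\in\mathcal C_{\rm first}$.*

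*Proof:* Fix a measurable set $A$. For each context $x$, telescope $(h^{k,e}(x)-\mathrm I(x\in A))^2$ as in Lemma 2. Its initial value is $\mathrm I(x\in A\triangle A_k)$. Summing over contexts,
$$\sum_{t\le T}\mathrm I(X_t\in A)\hat g_t^e\le M_T^{k,e}+\frac{|\{t\le T:t\in\mathcal N^1,\ X_t\in A\triangle A_k\}|}{2\epsilon_k}+\frac{\epsilon_kH'^2T}2.$$
Divide by $T$, apply Lemma 4, and take the infimum over $k$ using Lemma 1. By (4), for every ordered pair of neighbors,
$$\limsup_T\frac1T\sum_{t\le T}\mathrm I(X_t\in A)\,p_t(a)\langle\ell_a-\ell_b,Q_t\rangle\le0\quad\text{a.s.} \tag{5}$$
By (G4), the conditional expected regret in round $t$ is at most
$$\sum_{a,b,c}\alpha_{abc}\,\mathrm I(\pi(X_t)=c)\,p_t(a)\langle\ell_a-\ell_b,Q_t\rangle.$$
Apply (5) to the level sets of $\pi$. ∎

LDT uses no information about $\mathbb X$. With Theorem 6, this shows that it learns whenever learning is possible, so it is optimistically universal in the sense of [1].

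## VI. Necessity of the Conditions

Our adversaries use private random bits and seeds. Fixing these gives an adversary as in Section III. By Fubini's theorem, a universally consistent learner remains a.s. consistent against such a random adversary. This holds even if the policy depends on the same bits.

For a set of rounds $\mathcal S$, let $f_u(A)=2^{-u}|\{t\in\mathcal S\cap I_u:X_t\in A\}|$.

**Lemma 5.** *Suppose $\mathcal S$ is not tame, and all epochs from some point on are grouped into consecutive finite windows. There are $\delta>0$, disjoint measurable sets $B_j$, and successive finite runs of windows $U_j$ such that*
$$\mathrm P\Big(\max_{u\in U_j}f_u(B_j)>\delta\Big)\ge\delta\quad\text{for all }j\ge1.$$
*Moreover, each $B_j$ has a countable measurable partition into cells such that the following event $\mathcal E$ has probability at least $1-\delta/8$: for every $j$, no two distinct contexts arriving during $U_j$ share a cell of $B_j$.*

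*Proof:* Take $A_k\downarrow\emptyset$ and $\delta>0$ with $\mathrm E\,\mu_{\mathcal S}(A_k)\ge8\delta$ for all $k$. Since $\mu_{\mathcal S}\le2\limsup_uf_u$ and $f_u\le1$, we have $\mathrm P(\limsup_uf_u(A_k)>\delta)\ge3\delta$.

Start with $k_1=1$. Given $k_j$ and the start of $U_j$, choose its end so that $\mathrm P(\max_{u\in U_j}f_u(A_{k_j})>\delta)\ge2\delta$. Then choose $k_{j+1}>k_j$ so that $A_{k_{j+1}}$ is visited during $U_j$ with probability at most $\delta$. Set $B_j=A_{k_j}\setminus A_{k_{j+1}}$.

Fix a metric on $\mathcal X$. The finitely many distinct contexts in $U_j$ have positive minimum distance. So cells of sufficiently small diameter separate them with probability at least $1-2^{-j}\delta/8$. ∎

### A. Training the Learner

Suppose the game is nontrivial and not self-observable. Choose neighbors $a,b$ with $\ell_a-\ell_b\notin\mathcal V_a$, and a vector $v\perp\mathcal V_a$ with $\langle\ell_a-\ell_b,v\rangle>0$. Constants belong to $\mathcal V_a$, so (G3) applies. For small $\epsilon>0$ set
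$$q_1=q_*+\epsilon v,\qquad q_0=q_*-3\epsilon v,\qquad \bar q=(q_0+q_1)/2.$$
Then:

- actions in $[a]$ produce the same feedback law under $q_0$ and $q_1$;
- $a$ is optimal under $q_0$, $b$ is optimal under $q_1$, and both are optimal under $q_*$;
- for some $\gamma>0$, we have $\langle\ell_a-\ell_b,q_1\rangle\ge\gamma$ and $\langle\ell_c-\ell_a,\bar q\rangle\ge\gamma$ for all $c\notin[a]$.

We treat the oblivious and adaptive cases together. Fix a learner that is universally consistent on $\mathbb X$ in the case considered.

A *script* occupies a finite nonempty run of epochs. It *marks* round $t$ according to a measurable function of $X_1,\dots,X_t$ and a private seed. It gives each distinct marked context $x$ a fair bit $\xi(x)$, drawn in order of appearance. All bits and seeds are independent, also across scripts.

Some marked rounds are *active* and have $Q_t=q_{\xi(X_t)}$. All other rounds have $Q_t=q_*$. A *probe* of $x$ is the first active round of the script with $X_t=x$ and $a_t\notin[a]$.

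Put $\kappa=1+1/\gamma$ and $g_n=\lceil2^{n+1}\log_2\kappa\rceil$. A script of *level* $n\ge1$ obeys the following rules.

- *Adaptive case.* Marks lie in $\mathcal N^n$. A marked round is active unless its context was probed earlier in the script.
- *Oblivious case.* Marks lie in $\mathcal T^n$, and every marked round is active. For all $u'\le u$,
$$\text{at most } g_n+2+(u-u')/g_n\text{ of the epochs }u',\dots,u\text{ contain marks}. \tag{6}$$

In both cases a context has at most $2^n$ marked rounds per epoch. The script *overruns* if, for one of its epochs $u$, it has had more than $4^{-n}2^u$ probes by the end of that epoch.

Let $s\ge2$ be a power of two. A *level-$n$ program from $s$* is a finite or infinite list of level-$n$ scripts. The first starts at time $s^2$. After a script occupying $[s',s'')$, the next starts at time $(s'')^2$. Rounds from $s$ on that lie outside scripts use $q_*$. The *exit time* of a finite program is the time at which its next script would start.

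In Lemmas 6 and 7, the outcomes before time $s$ are independent and uniform on $\mathcal Y$.

**Lemma 6.** *In an infinite level-$n$ program, almost surely only finitely many scripts overrun.*

*Proof:* Let $r_t=\langle\ell_{a_t}-\ell_a,Q_t\rangle$ and $R(T)=\sum_{t\le T}r_t$. Consistency against the constant policy $a$ gives $R(T)_+=o(T)$ a.s.

Let $\mathcal F_t$ be generated by $\mathbb X$, the seeds, the learner's randomness, the feedback before $t$, and the bits probed before $t$. Unless $t$ is a probe, its feedback law does not depend on any unprobed bit. By induction, the unprobed bits are independent and fair given $\mathcal F_t$. At a probe, therefore,
$$\mathrm E[r_t\mid\mathcal F_t]=\langle\ell_{a_t}-\ell_a,\bar q\rangle\ge\gamma.$$
Let $Z(T)$ be the sum of $r_t-\mathrm E[r_t\mid\mathcal F_t]$ over probes up to $T$. It is a martingale with bounded increments, so $Z(T)=o(T)$ a.s.

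Consider a script starting at $s'$ and a time $T$ in it. Let $P(T)$ count its probes up to $T$. Let $G(T)$ count its active rounds up to $T$ whose context was already probed in it. These rounds have $r_t\ge-1$, as do the rounds before $\sqrt{s'}$. Every other round up to $T$ that is not a probe has $r_t\ge0$. Hence
$$\gamma P(T)\le G(T)+\theta T,\qquad \theta=\sup_{T'\ge s'}\frac{R(T')_++|Z(T')|+|Z(s'-1)|+\sqrt{s'}}{T'}. \tag{7}$$
Almost surely $\theta\to0$ as $s'\to\infty$. In the adaptive case $G=0$, and the claim follows.

In the oblivious case, number the script's scale-$n$ periods that contain marks. Let $T_k$ be the last round of the $k$th, and let $P_k=P(T_k)$. A context is marked at most once per period, so $G(T_k)\le\sum_{j<k}P_j$. With $\Sigma_k=\sum_{j\le k}P_j$, inequality (7) gives $\Sigma_k\le\kappa\Sigma_{k-1}+\theta T_k/\gamma$. Thus
$$P_k\le\frac\theta\gamma\sum_{j\le k}\kappa^{k-j}T_j.$$

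If periods $j$ and $k$ lie in epochs $u'$ and $u$, then (6) and the choice of $g_n$ give
$$\kappa^{k-j}\le\kappa^{2^n(g_n+2)}\,2^{(u-u')/2}.$$
Also $T_j\le2^{u'+1}$, and an epoch has at most $2^n$ periods. Summing the geometric series over $u'\le u$ gives $P_k\le K_n\theta\,2^u$, where $K_n$ depends only on $n$ and $\gamma$. No overrun occurs once $K_n\theta\le4^{-n}$. ∎

The next lemma makes this conclusion uniform over all possible next scripts.

**Lemma 7 (Training).** *For every $n$, $s$ and $\eta>0$, there is a finite level-$n$ program from $s$ such that every level-$n$ script appended at its exit time overruns with probability at most $\eta$.*

*Proof:* Suppose not. Starting from the empty program, keep appending a script that overruns with probability greater than $\eta$. Later scripts do not change these probabilities. In the resulting infinite program, infinitely many scripts overrun with probability at least $\eta$. This contradicts Lemma 6. ∎

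### B. Necessity of the Period and Count Conditions

**Theorem 5.** *If a nontrivial game is not self-observable, then $\mathcal C_{\rm obl}\subseteq\mathcal C_{\rm per}$ and $\mathcal C_{\rm ada}\subseteq\mathcal C_{\rm cnt}$.*

*Proof:* Write $\mathcal S^n$ for $\mathcal T^n$ in the oblivious case and for $\mathcal N^n$ in the adaptive case. Define $\mathcal S^\rho$ likewise.

*Step 1: the rate.* Set $s_1=2$. Given $s_n$, let $\mathcal W_n$ be the level-$n$ program from $s_n$ given by Lemma 7 with $\eta=2^{-n}|\mathcal Y|^{-s_n}$. Let $s_{n+1}\ge s_n^2$ be its exit time.

Define the windows $J_n=[s_{n+1},s_{n+2})$. Let $\rho=n$ on the epochs of $J_n$, and $\rho=0$ before $J_1$. For an epoch $u$ in $J_n$,
$$2^n\le u,\qquad s_n\le2^{u/2}, \tag{8}$$
and all scripts of $\mathcal W_1,\dots,\mathcal W_n$ end by time $2^{u/2}$.

We claim that $\mathcal S^\rho$ is tame. Suppose it is not, and apply Lemma 5 with these windows. For each $j$, the windows of one parity in $U_j$ contain an epoch with $f_u(B_j)>\delta$ with probability at least $\delta/2$. Retain infinitely many $j$ for which this parity is the same.

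*Step 2: the adversary.* For each $n$ of this parity, run $\mathcal W_n$ on $[s_n,s_{n+1})$. If $J_n$ belongs to a retained $U_j$, follow it with the *attack script* defined next, which occupies $J_n$. Use $q_*$ in all remaining rounds.

A round $t\in J_n$ is a *candidate* if $t\in\mathcal S^n$, $X_t\in B_j$, and $X_t$ did not appear before $s_n$. Since $J_{n-2}$ ends at $s_n$, no context is a candidate in two attack scripts.

In the adaptive case, mark every candidate. In the oblivious case, call epoch $u$ *heavy* if it has at least $\delta2^u/4$ candidates, and mark by two rules:

1. Group the epochs into blocks of $g_n$ consecutive epochs. Select one epoch in each block, uniformly and independently, and mark all its candidates.
2. Mark a candidate in epoch $u$ if at least $\delta2^u/4$ candidates precede it in that epoch and fewer than $g_n$ earlier epochs of $J_n$ are heavy.

Neither rule uses future contexts or the learner's actions. Rule 2 marks in at most $g_n$ epochs, so (6) holds. Thus the attack script has level $n$ in both cases.

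*Step 3: many rounds are marked.* By (8), excluding the contexts seen before $s_n$ removes at most $u2^{u/2}$ rounds of $\mathcal S^n\cap I_u$. So for large retained $j$, with probability at least $\delta/2$, some attacked window $J_n$ in $U_j$ has an epoch $u$ with at least $\delta2^u/2$ candidates. In the adaptive case all of them are marked.

In the oblivious case, condition on $\mathbb X$. If $J_n$ has fewer than $g_n$ heavy epochs, Rule 2 marks at least $\delta2^u/4-1$ rounds of epoch $u$. Otherwise, let $k_i$ be the number of heavy epochs of $J_n$ in block $i$. Rule 1 misses all of them with probability
$$\prod_i(1-k_i/g_n)\le e^{-1}<1/2.$$

Let $K_u$ be the number of rounds of epoch $u$ marked by attack scripts. In both cases, each large retained $U_j$ contains an epoch with $K_u\ge\delta2^u/4-1$ with probability at least $\delta/4$. Therefore
$$\mathrm P\Big(\limsup_u2^{-u}K_u\ge\delta/4\Big)\ge\delta/4. \tag{9}$$

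*Step 4: few contexts are probed.* Whether the attack script on $J_n$ overruns is determined by $\mathbb X$, the learner's randomness, the outcomes before $s_n$, and fresh randomness used from $s_n$ on. Take a union bound over the $|\mathcal Y|^{s_n-1}$ possible outcome strings. The overrun probability is then at most $|\mathcal Y|^{s_n-1}$ times its value under uniform initial outcomes, hence at most $2^{-n}$. Almost surely, only finitely many attack scripts overrun.

Let $Y_u$ count those of the $K_u$ marked rounds whose context has bit $1$ and is still unprobed in its script at the end of epoch $u$. The marks are independent of the bits. Given $\mathbb X$ and the seeds, the number of marked rounds with bit $1$ has mean $K_u/2$ and, by (8), variance at most $u2^u$. By Chebyshev's inequality and Borel–Cantelli, a.s. for large $u$,
$$Y_u\ge K_u/2-2^{3u/4}-2^n4^{-n}2^u,\qquad n=\rho(u).$$
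With (9), we get $\limsup_u2^{-u}Y_u>0$ with probability at least $\delta/4$.

*Step 5: a measurable policy.* Give the cells of Lemma 5 independent fair bits, and let the attack scripts use the bit of the cell containing the context. The event $\mathcal E$ depends only on $\mathbb X$. On it, the attacked contexts still have independent fair bits, so the conditional law of $(Y_u)$ given $\mathbb X$ is unchanged. Hence $\limsup_u2^{-u}Y_u>0$ still has probability at least $\delta/8$.

Let $\pi$ play $b$ on cells with bit $1$ and $a$ everywhere else. For each value of the bits, $\pi$ is measurable. It is optimal in every round outside the training scripts. In each round counted by $Y_u$, the learner plays in $[a]$ while $Q_t=q_1$. Thus, for attacked epochs,
$$R_\pi(2^{u+1}-1)\ge\gamma Y_u-2^{u/2}.$$
So $\limsup_TR_\pi(T)/T>0$ with positive probability, which contradicts consistency. ∎

### C. The Remaining Cases

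The last two arguments are standard; compare [1] and [6].

**Theorem 6.** *In a nontrivial game, $\mathcal C_{\rm obl}\subseteq\mathcal C_{\rm first}$. In a hopeless game, $\mathcal C_{\rm obl}$ is empty.*

*Proof:* Take neighbors $a,b$, a point $q_*\in O_a\cap O_b$, and points $q_0\in\operatorname{int}O_a$ and $q_1\in\operatorname{int}O_b$. By (G1),
$$\gamma'=\min_c\tfrac12\big(\langle\ell_c-\ell_a,q_0\rangle+\langle\ell_c-\ell_b,q_1\rangle\big)>0. \tag{10}$$

Suppose $\mathcal N^1$ is not tame, and apply Lemma 5. At each first appearance of a context in $B_j$ during $U_j$, use $q_\xi$ with a fresh fair bit $\xi$. Use $q_*$ otherwise. Relative to the optimal action, each such first appearance has conditional expected regret at least $\gamma'$, and other rounds have nonnegative regret. So the average regret has positive limit superior with probability at least $\delta$. Passing to cell bits as in Step 5 loses probability at most $\delta/8$, and makes one measurable policy optimal in every round. Hence no learner is universally consistent.

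In a hopeless game, choose neighbors $a,b$ and $v\perp\mathcal V$ with $\langle\ell_a-\ell_b,v\rangle>0$. Take $q_0=q_*-\epsilon v$ and $q_1=q_*+\epsilon v$ as in (G3). The learner's actions have the same law under the constant adversaries $q_0$ and $q_1$. By (10), along any action sequence the two regrets add up to at least $2\gamma'T$. So the learner cannot be consistent against both. ∎

This completes the proof of Theorem 1.

## VII. Discussion

### A. Contextual Bandits and Other Games

**Corollary 1.** *For contextual bandits with $2\le|\mathcal A|<\infty$ and rewards in $[0,1]$, the learnable processes are exactly $\mathcal C_{\rm per}$ for oblivious rewards, and exactly $\mathcal C_{\rm cnt}$ for adaptive rewards.*

*Proof:* Section IV uses only bounded losses, (2) and (G5). For bandits, take $\mathcal P=\mathcal A$, let $m_c$ be the point mass at $c$, and obtain $F$ by importance weighting. This gives sufficiency.

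For necessity, consider $\mathcal Y=\{0,1\}^{\mathcal A}$ with $\ell_a(y)=1-y_a$ and $\Phi(a,y)=y_a$. This game is nontrivial. It is not self-observable, since $y_b-y_a$ is not a function of $y_a$. Theorem 5 applies. Its adversaries use only the contexts and, in the adaptive case, past actions, so they belong to the reward models of [5]. ∎

In Example 2 the neighbors are consecutive stock levels, and $\ell_{a+1}-\ell_a$ is a nonconstant affine function of $\mathrm I(y\le a)$. Sales at level $a<m$ reveal $\mathrm I(y\le a-1)$ but not $\mathrm I(y\le a)$. The shortage signal supplies the missing indicator. Level $m$ reveals $y$, so both versions of the game are globally observable. The claims of Example 2 now follow from Theorem 1.

### B. Comparison of the Three Conditions

**Theorem 7.** *For $\mathcal X=[0,1]$, we have $\mathcal C_{\rm cnt}\subsetneq\mathcal C_{\rm per}\subsetneq\mathcal C_{\rm first}$.*

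*Proof:* The inclusions follow from Corollary 1 and from $\mathcal N^1\subseteq\mathcal T^\rho$.

Let $D_n=(2^{-n},2^{1-n}]$. For $u\ge1$, let $n=n(u)$ be one plus the exponent of $2$ in $u$. Every value of $n$ occurs infinitely often, and $n\le1+\log_2u$. Set $X_1=0$. In epoch $u$, draw $2^{u-n}$ independent uniform points of $D_n$ and show each $2^n$ times. The *burst process* shows the copies of each point consecutively. The *cyclic process* runs through the whole list $2^n$ times.

For both processes, with $\mathcal S=\mathcal N^1$, Hoeffding's inequality and Borel–Cantelli give
$$\limsup_uf_u(A)\le\sup_n\mathrm{Leb}(A\cap D_n)\le\mathrm{Leb}(A)\quad\text{a.s.}$$
So both lie in $\mathcal C_{\rm first}$. For the burst process and $\rho(u)=\lfloor u/2\rfloor$, the sets $\mathcal T^\rho$ and $\mathcal N^1$ a.s. differ in finitely many rounds. So it lies in $\mathcal C_{\rm per}$.

Now fix any rate $\rho$ and any $n$. For the burst process, $\mathcal N^\rho$ contains all sufficiently late epochs with $n(u)=n$. For the cyclic process, $\mathcal T^\rho$ contains them. In each case the sets $A_k=\bigcup_{n\ge k}D_n$ decrease to $\emptyset$ while $\mu(A_k)\ge1/2$. Hence the burst process is not in $\mathcal C_{\rm cnt}$, and the cyclic process is not in $\mathcal C_{\rm per}$. ∎

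*Remark 1:* We read Condition 5 of [5] as the definition of $\mathcal C_{\rm per}$, and the regret there as evaluated along the realized history, as in (1). With this reading, Corollary 1 shows that Condition 5 is exact for *oblivious* rewards. For online rewards it is necessary but, contrary to the statement in [5], not sufficient.

The burst process shows why. An adaptive adversary removes the advantage of the uncertain action on a context as soon as the learner tries it there. Exploration then never pays for itself, however closely the repetitions follow one another. An oblivious adversary cannot react in this way.

## VIII. Conclusion

We characterized the context processes that admit universal learning in every finite partial-monitoring game, against oblivious and adaptive adversaries. This settles the oblivious-reward problem for contextual bandits and shows that the two adversaries lead to different classes.

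Several questions are outside the scope of this paper. We have not treated the memoryless rewards of [5], which depend only on the time and the current context. Our guarantees are asymptotic, and ACL and PRA need a valid rate as input. Which families of processes can a single learner handle without that input? What replaces self-observability when the outcome space is infinite?

## Appendix: Geometry of the Optimality Regions

*(G1).* The lower-dimensional regions are finitely many and nowhere dense. The others are closed, so they cover $\Delta$. If $c$ is optimal at an interior point of $O_a$, the affine function $\langle\ell_c-\ell_a,\cdot\rangle$ has a local minimum of zero there. It therefore vanishes on $\Delta$, so $\ell_c=\ell_a$.

*(G2).* A generic segment between interior points of two regions avoids all faces of codimension at least two. It therefore changes region only between neighbors.

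*(G3).* Let $E$ be the hyperplane $\langle\ell_a-\ell_b,\cdot\rangle=0$. Then $O_a\cap O_b=O_a\cap E=O_b\cap E$ is a common facet, and the two polytopes lie on opposite sides of $E$. Near a relative interior point of a facet, a polytope coincides with a half-space.

*(G4).* By (G1), $O_a$ is cut out of $\Delta$ by the inequalities $\langle\ell_a-\ell_b,q\rangle\le0$, $b\in\mathcal P$. Only facet-defining inequalities are needed, and these come from neighbors. So every $q\ge0$ satisfying the neighbor inequalities also satisfies $\langle\ell_a-\ell_c,q\rangle\le0$. Apply Farkas' lemma.

*(G5).* By (G1), $\min_{a\in\mathcal P}\langle\ell_a-\ell_c,q\rangle\le0$ for every $q\in\Delta$. Apply the minimax theorem. ∎
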